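\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Sharp estimation rates for unbalanced transport potentials with an arbitrary marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-dual of unbalanced optimal transport (UOT) bounds the squared $L^2$ error of a potential by its excess risk, without any regularity assumption. We ask whether the error is really that large, and show that in high dimension it is of the order of the \emph{square} of this bound. We consider the quadratic cost, Kullback--Leibler penalties, and a known reference density which is log-concave and bounded below on a convex body. The sampled marginal is \emph{any} probability measure on a ball. The unregularized empirical potential then has squared $L^2$ error $O(1/n)$ if $d\le 3$, $O((\log n)^5/n)$ if $d=4$ and $O(n^{-4/d})$ if $d\geq 5$. These rates are minimax optimal, up to the logarithm when $d=4$. They also hold for balanced transport, where the same exponents were known in $L^1$ for smooth and strongly convex potentials.
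\end{abstract}

\section{Introduction}

Unbalanced optimal transport compares two measures by moving mass and by creating or destroying it \citep{liero2018,chizat2018}. Both operations are encoded in one dual variable, the \emph{potential}. Its gradient gives the displacement, as in classical optimal transport (OT) \citep{brenier1991}, and its values give the factors by which the marginals are reweighted. The values of the potential are therefore a statistical target in their own right.

\citet{vacher2022} observed that the semi-dual $J$ of UOT is more convex than that of OT. Besides the usual gradient term, the excess risk $J(z)-J(z_0)$ controls the squared $L^2$ errors of the potential $z$ and of its conjugate $z^*$, and these two terms require no smoothness. They then bound the excess risk through the metric entropy of the search space. For the entropy $u^{-d/2}$ of convex Lipschitz functions, their rates are $n^{-4/(4+d)}$ when $d\le3$ and $n^{-2/d}$ when $d\geq5$. Later work on UOT follows the same route through the duality gap \citep{vacher2023,ponnoprat2026}. In the balanced case, arbitrary targets are handled by quantitative stability in Wasserstein distance \citep{delalande2023,letrouit2024,ruan2026}. Even a bound linear in $W_2$ gives no more than $n^{-2/d}$ for the squared error in high dimension, which is also the rate for Lipschitz maps \citep{hutter2021,manole2024}.

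Faster rates for empirical potentials are known when the balanced problem can be linearized at the truth. This is the case for a fixed finitely supported target \citep{delbarrio2024}. The work closest to ours is that of \citet{gonzalez2026}. They assume that the reference measure is known and that the potential is strongly convex and of class $C^{3,\alpha}$. They bound the (unsquared) $L^1$ error by $n^{-1/2}$ for $d\le3$, $n^{-1/2}(\log n)^{5/2}$ for $d=4$ and $n^{-2/d}(\log n)^{1+2/d}$ for $d\ge5$; see also \citet{kono2026}. Their proof uses elliptic regularity for the linearized Monge--Amp\`ere equation. This tool is unavailable when the data form separate clusters, or lie on a surface or a fractal.

This note asks how large the two regularity-free terms of \citet{vacher2022} are when nothing is assumed on the sampled measure. For a known reference measure satisfying a log-concavity condition, we prove in Proposition~\ref{prop:main} that their worst-case order is at most
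\begin{equation}\label{eq:rate}
r_n=\begin{cases} n^{-1} & \text{if } d\le 3,\\ n^{-1}(1+\log n)^5 & \text{if } d=4,\\ n^{-4/d} & \text{if } d\ge5.\end{cases}
\end{equation}
Here the error on the sampled side is measured at the sample points. The estimator is the plain minimizer of the empirical semi-dual, with no search space and no tuning parameter, and the balanced case is included. Proposition~\ref{prop:lower} gives the matching lower bound. As a by-product, the empirical map attains the minimax rate $n^{-1/d}$ in $L^1$ for $d\ge5$.

We never linearize at the true potential. Instead we remove half of the sample continuously, by letting the weights of the points follow a martingale, and we track the potential with It\^o's formula. This requires estimates on the second and third derivatives of the semi-dual that hold for every configuration of points. Several ingredients are borrowed. The martingale is stochastic localization \citep{eldan2013} on the discrete cube. Log-concavity of the volumes of Laguerre cells appears in \citet{benamou2016}, and the inequality we draw from it is a discrete analogue of the Miranda--Talenti inequality. The use of Pr\'ekopa's theorem to bound the Hessian of a smoothed semi-dual from below is due to \citet{delalande2022}. Semi-discrete potentials are also differentiated along a path, a deterministic one, in \citet{ruan2026}.

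\paragraph{Assumptions and notations}
We write $B_R$ for the closed ball of radius $R$ in $\R^d$, $q(x)=\frac12\|x\|^2$, and $\langle f,\mu\rangle=\int f\ud\mu$. The conjugate of $z\in C(B_R)$ is $z^*(y)=\max_{x\in B_R}x\cdot y-z(x)$, a convex $R$-Lipschitz function. We fix $\kappa\geq0$ and set $\varphi^*(s)=(e^{\kappa s}-1)/\kappa$. This corresponds to Kullback--Leibler penalties of weight $1/\kappa$. For $\kappa=0$ we set $\varphi^*(s)=s$, which is balanced OT. For a probability measure $\beta$, we let $[f]_\beta=\|f\|_{L^2(\beta)}$ if $\kappa>0$ and $[f]_\beta=\inf_{c\in\R}\|f-c\|_{L^2(\beta)}$ if $\kappa=0$. The constants in $\lesssim$ and $\asymp$ depend only on $d$, $R$, $\kappa$ and the reference measure $\nu$. We use Pr\'ekopa's theorem in the following form: if $F(y,z)$ is jointly log-concave and $Y$ is convex, then $z\mapsto\int_YF(y,z)\ud y$ is log-concave \citep{prekopa1973}.

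\section{The semi-dual and its derivatives}

This section recalls the semi-dual problem and proves the deterministic estimates. The following assumptions are in force throughout.

\begin{assumption}\label{as:mu}
The measure $\mu$ is a probability measure on $B_R$.
\end{assumption}
\begin{assumption}\label{as:nu}
The probability measure $\nu$ is supported on a convex body $Y\subset B_R$, on which its density $\rho$ is bounded above and below by positive constants.
\end{assumption}
\begin{assumption}\label{as:lc}
The function $e^{-\kappa q}\rho$ is log-concave on $Y$.
\end{assumption}

Uniform measures and truncated Gaussians satisfy Assumption~\ref{as:lc} for every $\kappa$. Relaxing the marginals weakens the assumption: any density with $\nabla^2\log\rho\preceq\kappa I$ is allowed.

\begin{definition}[Semi-dual UOT, \citealp{vacher2022}]
For $z\in C(B_R)$, let
\begin{equation*}
J_\mu(z)=\langle\varphi^*(z-q),\mu\rangle+\langle\varphi^*(z^*-q),\nu\rangle .
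\end{equation*}
\end{definition}

The next lemma collects standard facts. It does not use Assumption~\ref{as:lc}.

\begin{lemma}\label{lem:basic}
A function $z$ minimizes $J_\mu$ if and only if
\begin{equation}\label{eq:opt}
(\nabla z^*)_\#\big(e^{\kappa(z^*-q)}\nu\big)=e^{\kappa(z-q)}\mu .
\end{equation}
There is an $R$-Lipschitz minimizer $z_\mu$ with $\|z_\mu\|_\infty\lesssim1$, normalized by $\langle z_\mu^*,\nu\rangle=0$ when $\kappa=0$. It is unique on $\supp(\mu)$, and $z_\mu^*$ is unique on $Y$. If $\mu_j\to\mu$ weakly, then $z_{\mu_j}\to z_\mu$ uniformly on $\supp(\mu)$.
\end{lemma}

\begin{proof}
For almost every $y$, the maximum defining $z^*(y)$ is attained only at $\nabla z^*(y)$. Hence \eqref{eq:opt} is the first-order condition of the convex functional $J_\mu$. Replacing $z$ by $x\mapsto\max_{y\in Y}x\cdot y-z^*(y)$ lowers $z$ and leaves $z^*$ unchanged on $Y$, so we may restrict to $R$-Lipschitz functions. For these, if $\kappa>0$, we have $J_\mu(z)\to\infty$ as $|z(0)|\to\infty$, uniformly in $\mu$. If $\kappa=0$, the normalization bounds $z$. Existence follows from the Arzel\`a--Ascoli theorem. Uniqueness follows from the strict convexity of $\varphi^*$ if $\kappa>0$, and from Brenier's theorem and the convexity of $Y$ if $\kappa=0$. Finally, every uniform limit point of $(z_{\mu_j})$ is a normalized minimizer of $J_\mu$.
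\end{proof}

We now fix points $x_1,\dots,x_N\in B_R$, not necessarily distinct, with $N\geq2$. For a probability vector $m$ we write $\mu_m=\sum_im_i\delta_{x_i}$. In order to differentiate freely, we smooth the conjugate. The smoothing is only a device for the proof.

\begin{definition}[Smoothed semi-dual]
For $\varepsilon>0$ and $z\in\R^N$, let
\begin{equation*}
\psi_z(y)=\varepsilon\log\sum_ie^{(x_i\cdot y-z_i)/\varepsilon},\qquad \Phi(z)=\langle\varphi^*(\psi_z-q),\nu\rangle,
\end{equation*}
and $J^\varepsilon_m(z)=\sum_im_i\varphi^*(z_i-q(x_i))+\Phi(z)$. We also define
\begin{equation*}
p_i(y)=e^{(x_i\cdot y-z_i-\psi_z(y))/\varepsilon},\qquad \nu_z=e^{\kappa(\psi_z-q)}\nu,\qquad a_i(z)=\langle p_i,\nu_z\rangle=-\partial_i\Phi(z).
\end{equation*}
\end{definition}

We always take $\varepsilon\le N^{-2}$ and $\varepsilon\kappa\le\frac12$. Note that $\psi_z(y)$ is jointly convex in $(y,z)$ and $R$-Lipschitz in $y$.

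\begin{lemma}\label{lem:smooth}
Let $\mathcal K$ be a compact set of probability vectors with entries in $(0,2/N]$. For $\varepsilon$ small enough and $m$ near $\mathcal K$, the function $J_m^\varepsilon$ has a minimizer $z=Z(m)$, smooth in $m$, which solves
\begin{equation}\label{eq:foc}
m_ie^{\kappa(z_i-q(x_i))}=a_i(z),\qquad i=1,\dots,N.
\end{equation}
As $\varepsilon\to0$, $Z(m)\to(z_{\mu_m}(x_i))_i$ uniformly on $\mathcal K$, modulo constants if $\kappa=0$. In particular, for $\varepsilon$ small enough and all $m\in\mathcal K$,
\begin{equation}\label{eq:comparable}
a_i\asymp m_i\le 2/N\qquad\text{and}\qquad \ud\nu_z/\!\ud y\asymp1\ \text{ on }Y .
\end{equation}
\end{lemma}

\begin{proof}
Let $J_m^0$ be defined like $J_m^\varepsilon$, with $\psi(y)=\max_i x_i\cdot y-z_i$ in place of $\psi_z$. Restricting a function to the points $x_i$ does not increase the objective. Conversely, given $z\in\R^N$, the function $\tilde z(x)=\max_{y\in Y}x\cdot y-\psi(y)$ satisfies $\tilde z(x_i)\le z_i$ and $\tilde z^*\le\psi$ on $Y$. By Lemma~\ref{lem:basic}, $(z_{\mu_m}(x_i))_i$ is thus the only minimizer of $J_m^0$. When $\kappa=0$, this statement and the following ones are understood modulo constants.

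If $\varepsilon_j\to0$ and $m^{j}\to m$, the convex functions $J^{\varepsilon_j}_{m^{j}}$ converge locally uniformly to $J_m^0$. Their minimizers therefore exist for large $j$ and converge, which gives uniform convergence on compact sets. Smoothness follows from the implicit function theorem, since the Hessian computed below is positive definite. The bounds \eqref{eq:comparable} follow from \eqref{eq:foc} and $\|z_{\mu_m}\|_\infty\lesssim1$.
\end{proof}

The threshold on $\varepsilon$ depends on $\mathcal K$ and on the points, but the constants in \eqref{eq:comparable} do not. In the rest of the section, $z=Z(m)$ is as in Lemma~\ref{lem:smooth}.

We equip $\R^N$ with the scalar product $\langle u,v\rangle_a=\sum_ia_iu_iv_i$, and we multiply vectors coordinatewise. Let $\bar u(y)$ and $\Var_y(u)$ be the mean and the variance of $u$ under the probability vector $(p_i(y))_i$. The first two derivatives of $\psi_z(y)$ in the direction $u$ are $-\bar u(y)$ and $\Var_y(u)/\varepsilon$. Therefore
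\begin{equation*}
\Phi''(u,u)=\mathcal E(u)+\kappa\|u\|_a^2,\qquad \mathcal E(u)\coloneqq(\varepsilon^{-1}-\kappa)\int_Y\Var_y(u)\ud\nu_z(y).
\end{equation*}
We have $\mathcal E(u)=\langle Lu,u\rangle_a$ for the graph Laplacian
\begin{equation*}
(Lu)_i=\frac1{a_i}\sum_jc_{ij}(u_i-u_j),\qquad c_{ij}=(\varepsilon^{-1}-\kappa)\langle p_ip_j,\nu_z\rangle>0 .
\end{equation*}
The Hessians of $\Phi$ and of $J_m^\varepsilon$ at $z$ are thus represented by the self-adjoint operators
\begin{equation*}
B=\kappa+L\qquad\text{and}\qquad A=2\kappa+L .
\end{equation*}
When $\kappa=0$, $A^{-1}$ denotes the pseudo-inverse, which vanishes on constants. When $\kappa>0$, the maximum principle shows that $A^{-1}$ has nonnegative entries, and $A^{-1}1=1/(2\kappa)$.

Our first estimate concerns the third derivative. It is the only step of the upper bound that uses Assumption~\ref{as:lc}.

\begin{proposition}[Third-order estimate]\label{prop:third}
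Let $D(u,v)$ be the vector with entries $D_j(u,v)=-(\log a_j)''(u,v)$. Each bilinear form $D_j$ is positive semidefinite, and
\begin{gather}
\sum_ja_jD_j(u,u)\le\|Au\|_a^2,\label{eq:bochner}\\
\Phi'''(u,v,w)=\langle u,\,D(v,w)-(Bv)(Bw)\rangle_a.\label{eq:third}
\end{gather}
\end{proposition}

\begin{proof}
We have
\begin{equation*}
a_j(z)=\int_Y\exp\Big(\frac{x_j\cdot y-z_j}{\varepsilon}-(\varepsilon^{-1}-\kappa)\psi_z(y)\Big)e^{-\kappa q(y)}\rho(y)\ud y .
\end{equation*}
The integrand is log-concave in $(y,z)$, so $D_j\succeq0$ by Pr\'ekopa's theorem. From $a_j=-\partial_j\Phi$ we get $a_j'(v)=-a_j(Bv)_j$, and then
\begin{equation*}
-a_j''(v,w)=a_j\big(D_j(v,w)-(Bv)_j(Bw)_j\big).
\end{equation*}
Multiplying by $u_j$ and summing gives \eqref{eq:third}. The total mass $\sum_ja_j=\langle e^{\kappa(\psi_z-q)},\nu\rangle$ is convex in $z$. Summing the last display with $v=w=u$ thus gives $\sum_ja_jD_j(u,u)\le\|Bu\|_a^2\le\|Au\|_a^2$.
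\end{proof}

The left side of \eqref{eq:third} is symmetric, so we may choose which argument stands outside $D$. We use this freedom when differentiating the potential with respect to the weights.

\begin{lemma}\label{lem:deriv}
Let $h\in\R^N$ satisfy $\sum_im_ih_i=0$, and let $u=A^{-1}h$. Let $\dot z,\ddot z$ be the derivatives at $s=0$ of $Z(m(1+sh))$. Then $\dot z=-u$ and, for $f\in\R^N$ and $w=A^{-1}f$,
\begin{equation}\label{eq:second}
\langle f,\ddot z\rangle_a=\langle hu,f+\kappa w\rangle_a-\kappa\langle u^2,f\rangle_a-\langle u,D(u,w)\rangle_a .
\end{equation}
When $\kappa=0$, the first identity holds modulo constants and the second for $\langle f,1\rangle_a=0$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:foc} once gives $h+A\dot z=0$. Differentiating it twice and testing against $w$ gives
\begin{equation*}
\langle f,\ddot z\rangle_a=2\kappa\langle hu,w\rangle_a-\kappa^2\langle u^2,w\rangle_a-\Phi'''(u,u,w).
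\end{equation*}
It remains to insert \eqref{eq:third}, with $Bu=h-\kappa u$ and $Bw=f-\kappa w$.
\end{proof}

Our second estimate says that, in the spectral sense, $A^{-1}$ gains two derivatives whatever the points are. Define the symmetric Green kernel $g$ by $(A^{-1}f)_i=\sum_jg_{ij}a_jf_j$, and let
\begin{equation*}
G_i=\sum_ja_jg_{ij}^2 .
\end{equation*}
Set $(s_N,\eta)=(N^{-\min(1,4/d)},\frac1{32})$ if $d\ne4$, and $(s_N,\eta)=(\frac{\log N}N,\frac1{2+\log N})$ if $d=4$. In every case $\eta\le\frac12$ and $\eta^{-4}s_N\asymp r_N$.

\begin{proposition}[Spectral estimate]\label{prop:spectral}
For every $I\subset\{1,\dots,N\}$,
\begin{equation*}
\sum_{i\in I}a_iG_i\lesssim Ns_N\,(|I|/N)^\eta .
\end{equation*}
\end{proposition}

\begin{proof}
The left side is the squared Hilbert--Schmidt norm of $1_IA^{-1}$. We bound the singular values of this operator in two ways, both based on a local Poincar\'e inequality.

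\paragraph{Local inequality}
Let $\delta\ge\varepsilon$. Let $Q\subset Y$ be convex with positive volume, and suppose that $\psi_z-\ell$ has oscillation at most $\delta$ on $Q$ for some affine function $\ell$. By Pr\'ekopa's theorem, $s\mapsto\log\int_Qe^{-(\psi_{z+su}-\ell)/\delta}\ud y$ is concave. Its second derivative at $0$ gives
\begin{equation*}
\Var_\omega(\bar u)\le\frac\delta\varepsilon\int_Q\Var_y(u)\ud\omega(y),
\end{equation*}
where $\omega$ is the probability measure on $Q$ with density proportional to $e^{-(\psi_z-\ell)/\delta}$. Add $\int\Var_y(u)\ud\omega$ to both sides. The left side becomes $\min_c\int\sum_ip_i(u_i-c)^2\ud\omega$. By \eqref{eq:comparable}, $\omega\asymp\nu_z/\nu_z(Q)$ on $Q$. Hence, with $u_Q=\nu_z(Q)^{-1}\int_Q\bar u\ud\nu_z$,
\begin{equation}\label{eq:poincare}
\int_Q\sum_ip_i(u_i-u_Q)^2\ud\nu_z\lesssim\frac\delta\varepsilon\int_Q\Var_y(u)\ud\nu_z .
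\end{equation}
Over a partition of $Y$ into such cells, the right sides add up to at most $2\delta\mathcal E(u)$.

\paragraph{Eigenvalues}
For $\varepsilon\le\delta\le1$, choose $K\lesssim\delta^{-d/2}$ points $y_k\in Y$ such that the points $y_k+\nabla\psi_z(y_k)$ form a $\sqrt\delta$-net of $\{y+\nabla\psi_z(y):y\in Y\}\subset B_{2R}$. This is the classical construction of \citet{dudley1974}. The tangent plane $\ell_k$ of $\psi_z$ at $y_k$ satisfies
\begin{equation}\label{eq:minty}
\begin{split}
0\le\psi_z(y)-\ell_k(y)&\le(y-y_k)\cdot(\nabla\psi_z(y)-\nabla\psi_z(y_k))\\
&\le\tfrac14\|y+\nabla\psi_z(y)-y_k-\nabla\psi_z(y_k)\|^2 .
\end{split}
\end{equation}
Discard repeated planes. The cells $Q_k=\{y\in Y:\ell_k(y)=\max_j\ell_j(y)\}$ are convex, they partition $Y$ up to a null set, and $0\le\psi_z-\ell_k\le\delta$ on $Q_k$. By \eqref{eq:poincare}, $\|u\|_a^2\lesssim\delta\mathcal E(u)$ on the subspace where all the $u_{Q_k}$ vanish, which has codimension at most $K$. The single cell $Q=Y$ shows likewise that the second eigenvalue of $L$ is $\gtrsim1$. By the min-max principle, the $j$-th smallest eigenvalue of $L$ is $\gtrsim j^{2/d}$ for $2\le j\le N$. Thus the $j$-th largest singular value of $1_IA^{-1}$ is $\lesssim j^{-2/d}$.

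\paragraph{Small sets}
Let $I\neq\emptyset$ and $\delta=(|I|/N)^{1/(d+1)}\in[\varepsilon,1]$. Consider the Voronoi cells in $Y$ of a maximal $\delta$-separated subset of $Y$. They are convex, with diameter at most $2\delta$ and volume $\gtrsim\delta^d$. On each of them $\psi_z$ has oscillation $\lesssim\delta$, and $u_Q^2\lesssim\delta^{-d}\|u\|_a^2$ by Jensen's inequality. From \eqref{eq:poincare} and \eqref{eq:comparable},
\begin{equation*}
\|1_Iu\|_a^2\lesssim\delta\mathcal E(u)+\delta^{-d}\|u\|_a^2\sum_{i\in I}a_i\lesssim\delta\big(\mathcal E(u)+\|u\|_a^2\big).
\end{equation*}
For $u=A^{-1}f$ the right side is $\lesssim\delta\|f\|_a^2$. So every squared singular value of $1_IA^{-1}$ is $\lesssim\delta$.

\paragraph{Summation}
The operator has rank at most $|I|$, so
\begin{equation*}
\sum_{i\in I}a_iG_i\lesssim\sum_{j\le|I|}\min\big(j^{-4/d},(|I|/N)^{1/(d+1)}\big).
\end{equation*}
For $d\le3$, the inequality $\min(s,t)\le s^{7/8}t^{1/8}$ bounds each term by $j^{-7/6}(|I|/N)^{1/32}$. For $d\ge5$, the sum is $\lesssim|I|^{1-4/d}$, and $1-4/d\ge\eta$. For $d=4$, the sum is $\lesssim\log N$, and $(|I|/N)^\eta\ge1/e$.
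\end{proof}

\section{Estimation of UOT potentials}

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\hat\mu_n$ be the empirical measure of the first $n$ points.

\begin{definition}[Empirical potential]
The true potential is $z_0=z_\mu$. The empirical potential is $\hat z_n=z_{\hat\mu_n}$.
\end{definition}

Computing $\hat z_n$ is an unconstrained convex problem in the $n$ values $\hat z_n(X_i)$, and $\hat z_n^*(y)=\max_iX_i\cdot y-\hat z_n(X_i)$ on $Y$.

\subsection{Halving the sample}

We first measure the effect of deleting a random half of a fixed configuration.

\begin{proposition}\label{prop:half}
Let $N=2n$, let $x_1,\dots,x_N\in B_R$ be arbitrary, and let $\bar\mu=\frac1N\sum_i\delta_{x_i}$. For each $k\le n$, keep one of $x_k$ and $x_{k+n}$, independently and with equal probabilities. Let $\mu'$ be the empirical measure of the $n$ points kept. Then
\begin{equation*}
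\E\,[z_{\mu'}-z_{\bar\mu}]_{\mu'}^2\lesssim r_n .
\end{equation*}
\end{proposition}

\begin{proof}
Write $k'=k+n$ and call $k,k'$ the endpoints of the pair $k$. In this proof $u_k(j)$ is the $j$-th coordinate of a vector $u_k$.

\paragraph{The interpolation}
Let $W_1,\dots,W_n$ be independent Brownian motions, and solve
\begin{equation*}
\ud\theta_k=\beta_k\ud W_k,\qquad\beta_k=1-\theta_k^2,\qquad\theta_k(0)=0 .
\end{equation*}
The coefficient is Lipschitz on $[-1,1]$ and vanishes at $\pm1$, so $\theta_k$ stays in $(-1,1)$. By It\^o's formula, $e^{t/2}\beta_k^{1/2}$ is a positive local martingale. Hence the average $\bar\beta=\frac1n\sum_k\beta_k$ satisfies
\begin{equation}\label{eq:decay}
\E\bar\beta(t)\le e^{-t/2}.
\end{equation}
The bounded martingales $\theta_k$ therefore converge to independent uniform signs. Set $m_k=(1+\theta_k)/N$ and $m_{k'}=(1-\theta_k)/N$. Then $\mu_{m(t)}$ starts at $\bar\mu$ and converges to a measure distributed as $\mu'$. With $(e_i)$ the canonical basis,
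\begin{equation*}
\ud m=m\sum_kh_k\ud W_k,\qquad h_k=(1-\theta_k)e_k-(1+\theta_k)e_{k'} .
\end{equation*}

Fix $\gamma\in(0,1)$ and let $\tau$ be the first time at which some $\beta_k$ equals $\gamma$. Until then $m$ stays in a compact set, for which we take $\varepsilon$ as in Lemma~\ref{lem:smooth}. Let $u_k$ and $v_k$ be the vectors $u$ and $\ddot z$ of Lemma~\ref{lem:deriv} for $h=h_k$. When $\kappa=0$, we center $v_k$ so that $\langle v_k,1\rangle_a=0$. Put $v=\sum_kv_k$, and define for $t\le\tau$
\begin{equation*}
\ud\xi=-\sum_ku_k\ud W_k+\tfrac12v\ud t,\qquad\xi(0)=0 .
\end{equation*}
By It\^o's formula, $\xi(t)=Z(m(t))-Z(m(0))$, modulo constants if $\kappa=0$. We now bound the two coefficients of $\xi$ deterministically, at a fixed time before $\tau$.

\paragraph{Bound on the martingale term}
By \eqref{eq:comparable}, $a_i|h_k(i)|\asymp\beta_k/N$ at both endpoints $i$ of the pair $k$. As $|h_k|\le2$, we obtain
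\begin{equation}\label{eq:pair}
\|h_k\|_a^2\lesssim\frac{\beta_k}N,\qquad a_k,a_{k'}\gtrsim\frac{\beta_k}N,\qquad|u_k(j)|\lesssim\frac{\beta_k}N\big(|g_{jk}|+|g_{jk'}|\big).
\end{equation}
Group the pairs into the classes $P_l=\{k:2^{-l-1}<\beta_k\le2^{-l}\}$ for $l\ge0$, and note that $|P_l|/N\le2^l\bar\beta$. Put $\alpha_l=2^{-l}/N$ and $\Gamma_k=G_k+G_{k'}$. Proposition~\ref{prop:spectral} gives
\begin{equation}\label{eq:class}
\alpha_l\sum_{k\in S}\Gamma_k\lesssim Ns_N(|S|/N)^\eta\qquad\text{for every }S\subset P_l .
\end{equation}
Consequently
\begin{equation}\label{eq:V}
V\coloneqq\sum_k\|u_k\|_a^2\lesssim\sum_l\alpha_l^2\sum_{k\in P_l}\Gamma_k\lesssim s_N\sum_l2^{-l}(2^l\bar\beta)^\eta\lesssim s_N\bar\beta^\eta .
\end{equation}

\paragraph{Bound on the drift term}
We claim that
\begin{equation}\label{eq:drift}
\|v\|_a\lesssim\eta^{-1}(s_N\bar\beta^\eta)^{1/2}.
\end{equation}
Take $f$ with $\|f\|_a\le1$, centered if $\kappa=0$, and let $w=A^{-1}f$. We sum \eqref{eq:second} over $k$ and treat its three terms in turn.

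For the first term, $\|f+\kappa w\|_a\le\frac32$. The $h_k$ have disjoint supports and are bounded by $2$, so
\begin{equation}\label{eq:diag}
\Big\|\sum_kh_ku_k\Big\|_a\le2V^{1/2}.
\end{equation}

The second term is present only if $\kappa>0$. In that case $\sum_k|u_k|\le A^{-1}\sum_k|h_k|\le1/\kappa$ coordinatewise. Hence $\kappa\sum_ku_k^2\le(\sum_ku_k^2)^{1/2}$, and the latter vector has norm $V^{1/2}$.

For the third term, let $\pi_j=a_jD_j(w,w)$. By Proposition~\ref{prop:third}, $\pi_j\geq0$ and $\sum_j\pi_j\le1$. We apply the Cauchy--Schwarz inequality to each form $D_j$ and then to the sum over $j$. Together with \eqref{eq:bochner}, this gives
\begin{equation*}
|\langle u_k,D(u_k,w)\rangle_a|\le\|h_k\|_a\,F_k,\qquad F_k^2\coloneqq\sum_j\pi_ju_k(j)^2 .
\end{equation*}
Nothing prevents $\pi$ from concentrating where the Green kernel is large. We get around this with the maximum principle.

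Let $S\subset P_l$ be nonempty. Let $S'$ consist of the $k\in S$ for which $\Gamma_k$ is at most twice its average over $S$, so that $|S'|\ge|S|/2$. Set $U=\sum_{k\in S'}u_k^2$. If $j$ is not an endpoint of a pair in $S'$, then $(Au_k)(j)=0$ for all $k\in S'$. Since $L(u^2)\le2uLu$ coordinatewise, we get
\begin{equation*}
(LU)(j)\le-4\kappa U(j)\le0 .
\end{equation*}
All the $c_{ij}$ are positive, so if $U$ is maximal at such a $j$, it is constant. In every case, $U$ attains its maximum at an endpoint $j$ of a pair in $S'$. At this point, \eqref{eq:pair} and the definition of $S'$ give
\begin{equation*}
U(j)\lesssim\alpha_l^2\sum_{k\in S'}(g_{jk}^2+g_{jk'}^2)\lesssim\alpha_lG_j\le\frac{2\alpha_l}{|S|}\sum_{k\in S}\Gamma_k .
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{eq:class},
\begin{equation*}
\sum_{k\in S'}F_k\le(|S|\max U)^{1/2}\lesssim(Ns_N)^{1/2}(|S|/N)^{\eta/2}.
\end{equation*}
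Apply this to $S=P_l$, then to $S\setminus S'$, and so on. The cardinality is at least halved at each step, so the geometric series gives
\begin{equation*}
\sum_{k\in P_l}F_k\lesssim\eta^{-1}(Ns_N)^{1/2}(2^l\bar\beta)^{\eta/2}.
\end{equation*}
On $P_l$ we have $\|h_k\|_a\lesssim(2^{-l}/N)^{1/2}$. Summing over $l$ yields $\sum_k\|h_k\|_aF_k\lesssim\eta^{-1}(s_N\bar\beta^\eta)^{1/2}$. With \eqref{eq:V}, this proves \eqref{eq:drift}.

\paragraph{Final upper bound}
By It\^o's formula, the drift of $H=\sum_im_i\xi_i^2$ is
\begin{equation*}
\sum_im_i\xi_i\Big(v-2\sum_kh_ku_k\Big)(i)+\sum_{i,k}m_iu_k(i)^2\lesssim\eta^{-1}(s_N\bar\beta^\eta H)^{1/2}+s_N\bar\beta^\eta ,
\end{equation*}
where we used \eqref{eq:comparable} and \eqref{eq:V}--\eqref{eq:diag}. All the coefficients of $\xi$ and $m$ are bounded before $\tau$. Thus the stochastic integrals have mean zero, and $M=\sup_{s\le t}\E H(s\wedge\tau)$ is finite. By \eqref{eq:decay} and Jensen's inequality, $\E\bar\beta(s)^\eta\le e^{-\eta s/2}$. Hence
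\begin{equation*}
M\lesssim\int_0^\infty\Big(\eta^{-1}(s_NM)^{1/2}e^{-\eta s/4}+s_Ne^{-\eta s/2}\Big)\ud s\lesssim\eta^{-2}(s_NM)^{1/2}+\eta^{-1}s_N .
\end{equation*}
It follows that $M\lesssim\eta^{-4}s_N\lesssim r_n$, uniformly in $\varepsilon$, $\gamma$ and $t$. Letting $\varepsilon\to0$, Lemma~\ref{lem:smooth} gives $\E[z_{\mu_m}-z_{\bar\mu}]^2_{\mu_m}\lesssim r_n$ for $m=m(t\wedge\tau)$. We finally let $\gamma\to0$ and then $t\to\infty$, using the continuity and the uniform bound of Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Upper bounds}

Iterating Proposition~\ref{prop:half} will control the potential at the sample points. The following lemma transfers such a bound to the conjugate on all of $Y$.

\begin{lemma}\label{lem:transfer}
We have $\E\|\hat z_n^*-z_0^*\|_{L^2(\nu)}^2\lesssim\E[\hat z_n-z_0]_{\hat\mu_n}^2+r_n$.
\end{lemma}

\begin{proof}
When $\kappa=0$, both conjugates have $\nu$-mean zero, so adding a constant to $\hat z_n$ can only increase the left side. We may thus assume that $\Delta_i=\hat z_n(X_i)-z_0(X_i)$ satisfies $\frac1n\sum_i\Delta_i^2=[\hat z_n-z_0]_{\hat\mu_n}^2$.

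\paragraph{Positive part}
For almost every $y\in Y$, $\nabla\hat z_n^*(y)$ is some $X_i$, and then $\hat z_n^*(y)-z_0^*(y)\le-\Delta_i$. By \eqref{eq:opt}, $(\nabla\hat z_n^*)_\#\nu\lesssim\hat\mu_n$. So $\|(\hat z_n^*-z_0^*)_+\|_{L^2(\nu)}^2\lesssim\frac1n\sum_i\Delta_i^2$.

\paragraph{Negative part}
Let $T=\nabla z_0^*$. By \eqref{eq:opt}, $\mu=T_\#\nu'$ for a probability measure $\nu'\asymp\nu$. We may therefore write $X_i=T(Y_i)$ with $Y_i$ independent of law $\nu'$. Put $\Lambda(y)=y+T(y)$. We have $\hat z_n^*(y)\ge z_0^*(Y_i)+X_i\cdot(y-Y_i)-\Delta_i$. Arguing as in \eqref{eq:minty}, we get for every $i$
\begin{equation}\label{eq:neg}
z_0^*(y)-\hat z_n^*(y)\le\tfrac14\|\Lambda(y)-\Lambda(Y_i)\|^2+|\Delta_i| .
\end{equation}

Let $\omega=\Lambda_\#\nu'$, and let $\hat\omega$ be the empirical measure of the $\Lambda(Y_i)$. Fix a cube containing $B_{2R}$, and consider its dyadic subcubes of generations $0,\dots,K$, where $2^{K}\asymp n^{1/d}$. Call $Q$ \emph{good} if $\hat\omega(Q)\ge\omega(Q)/2>0$. The initial cube is good. Let $Q(x)$ be the smallest good cube containing $x$, and let $\Delta_Q$ be the average of $|\Delta_i|$ over the $i$ with $\Lambda(Y_i)\in Q$. Averaging \eqref{eq:neg} over these indices for $Q=Q(\Lambda(y))$ gives
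\begin{equation*}
\|(z_0^*-\hat z_n^*)_+\|_{L^2(\nu)}^2\lesssim\int\operatorname{diam}(Q(x))^4\ud\omega(x)+\int\Delta_{Q(x)}^2\ud\omega(x).
\end{equation*}

By Chebyshev's inequality, $\omega(Q)\,\mathbb P(Q\text{ is not good})\le4/n$. If $Q(x)$ has generation $k<K$, the cube of generation $k+1$ containing $x$ is not good. The first integral therefore has expectation
\begin{equation*}
\lesssim2^{-4K}+\sum_{k\le K}2^{-4k}\,\frac{2^{kd}}n\lesssim r_n .
\end{equation*}

For the second integral, let $\Delta_i^\sharp$ be the maximum of $\Delta_Q$ over all the cubes containing $\Lambda(Y_i)$. The set $\{x:\Delta_{Q(x)}>t\}$ is covered by the maximal good cubes with $\Delta_Q>t$, which are disjoint. Its $\omega$-measure is thus at most $\frac2n|\{i:\Delta_i^\sharp>t\}|$. Integrating in $t$ and applying Doob's $L^2$ maximal inequality on $\{1,\dots,n\}$ bounds the second integral by $\frac8n\sum_i\Delta_i^2$.
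\end{proof}

We can now prove the main result.

\begin{proposition}[Upper bound]\label{prop:main}
Let $\kappa\ge0$ and let $r_n$ be given by \eqref{eq:rate}. Under Assumptions \ref{as:mu}--\ref{as:lc}, for every $n\ge1$,
\begin{equation*}
\E\|\hat z_n^*-z_0^*\|_{L^2(\nu)}^2+\E[\hat z_n-z_0]_{\hat\mu_n}^2\lesssim r_n ,
\end{equation*}
with a constant that does not depend on $\mu$.
\end{proposition}

\begin{proof}
Let $M\ge n$. Exchanging $X_k$ and $X_{k+M}$ at random for each $k\le M$ preserves the law of the sample. So Proposition~\ref{prop:half} gives $\E[\hat z_M-\hat z_{2M}]_{\hat\mu_M}^2\lesssim r_M$. The function $\hat z_M-\hat z_{2M}$ and its $\hat\mu_M$-mean depend symmetrically on $X_1,\dots,X_M$. By exchangeability,
\begin{equation*}
\E[\hat z_M-\hat z_{2M}]_{\hat\mu_n}^2\le\E[\hat z_M-\hat z_{2M}]_{\hat\mu_M}^2\lesssim r_M .
\end{equation*}
Almost surely $\hat\mu_M\to\mu$ weakly and $X_1,\dots,X_n\in\supp(\mu)$. Lemma~\ref{lem:basic} and dominated convergence then give $\E[\hat z_M-z_0]_{\hat\mu_n}^2\to0$ as $M\to\infty$. By Minkowski's inequality along $M=2^jn$,
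\begin{equation*}
\big(\E[\hat z_n-z_0]_{\hat\mu_n}^2\big)^{1/2}\lesssim\sum_{j\ge0}r_{2^jn}^{1/2}\lesssim r_n^{1/2}.
\end{equation*}
We conclude with Lemma~\ref{lem:transfer}.
\end{proof}

Since the potentials are bounded, the reweighting factor $e^{\kappa(z_0^*-q)}$ is estimated in $L^2(\nu)$ at the same rate. We also obtain a bound on the transport map, which may be discontinuous.

\begin{corollary}\label{cor:map}
Under Assumptions \ref{as:mu}--\ref{as:lc}, $\E\|\nabla\hat z_n^*-\nabla z_0^*\|_{L^1(\nu)}\lesssim r_n^{1/4}$. For $d\ge5$ this is $n^{-1/d}$.
\end{corollary}

\begin{proof}
The function $f=\hat z_n^*-z_0^*$ is a difference of convex $R$-Lipschitz functions, so the measure $\nabla^2f$ has mass $\lesssim1$ on $Y$. Let $f_\delta$ be its mollification at scale $\delta\le1$, and let $Y_\delta$ be the set of points of $Y$ at distance more than $\delta$ from $\partial Y$. Then $\|\nabla f-\nabla f_\delta\|_{L^1(Y_\delta)}\lesssim\delta$ and $\|\nabla f_\delta\|_{L^1(Y_\delta)}\lesssim\|f\|_{L^1(Y)}/\delta$, while $Y\setminus Y_\delta$ has volume $\lesssim\delta$. Optimizing over $\delta$ gives $\|\nabla f\|_{L^1(Y)}\lesssim\|f\|_{L^1(Y)}^{1/2}$. The claim follows from Proposition~\ref{prop:main} and Jensen's inequality.
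\end{proof}

In the strictly unbalanced case, the reference measure may itself be estimated. The estimate need not be log-concave.

\begin{corollary}\label{cor:two}
Let $\kappa>0$ and let Assumptions \ref{as:mu}--\ref{as:lc} hold. Let $\check\rho$ be a random probability density on $Y$ with $\log\check\rho$ bounded, and let $\check z$ be the potential between $\hat\mu_n$ and $\check\rho$. Then
\begin{equation*}
\E\|\check z^*-z_0^*\|_{L^2(\nu)}^2\lesssim r_n+\E\|\log(\check\rho/\rho)\|_\infty^2 .
\end{equation*}
\end{corollary}

\begin{proof}
Let $x_i$ be the distinct atoms of $\hat\mu_n$ and $m_i$ their masses. Let $C_i(z)$ be the set of $y\in Y$ at which $j=i$ maximizes $x_j\cdot y-z(x_j)$. Condition \eqref{eq:opt} reads
\begin{equation*}
m_ie^{2\kappa\hat z_n(x_i)-\kappa q(x_i)}=\int_{C_i(\hat z_n)}e^{\kappa(x_i\cdot y-q(y))}\rho(y)\ud y,
\end{equation*}
and likewise for $(\check z,\check\rho)$. If $i$ maximizes $(\check z-\hat z_n)(x_i)$, then $C_i(\check z)\subset C_i(\hat z_n)$. Comparing the two equations gives $2\kappa(\check z-\hat z_n)(x_i)\le\|\log(\check\rho/\rho)\|_\infty$. By symmetry, the same bound holds for $2\kappa|\check z-\hat z_n|$ at every atom, hence for $2\kappa|\check z^*-\hat z_n^*|$ on $Y$. We conclude with Proposition~\ref{prop:main}.
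\end{proof}

For instance, suppose that $Y$ is a cube, that $\rho$ is $s$-H\"older, and that $n$ samples of $\nu$ are observed. The classical sup-norm rate of density estimation bounds the last term by $(\log n/n)^{2s/(2s+d)}$. For $d\ge5$ and $s>2d/(d-4)$, the rate $n^{-4/d}$ thus persists in the two-sample problem, with $\mu$ still arbitrary.

\subsection{Lower bounds}

The rates cannot be improved for any admissible reference measure. The proof adapts the bump construction of \citet{hutter2021}.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\kappa\geq0$ and let $\nu$ satisfy Assumptions \ref{as:nu} and \ref{as:lc}. For all estimators $\hat f$ and $\hat T$ based on $X_1,\dots,X_n$,
\begin{equation*}
\sup_\mu\E\|\hat f-z_\mu^*\|_{L^2(\nu)}^2\gtrsim n^{-\min(1,4/d)},\qquad\sup_\mu\E\|\hat T-\nabla z_\mu^*\|_{L^1(\nu)}\gtrsim n^{-1/d},
\end{equation*}
where $\mu$ ranges over the probability measures on $B_R$.
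\end{proposition}

\begin{proof}
Fix a closed cube $Q_0$ in the interior of $Y$. Fix also a nonzero $b\in C_c^\infty((0,1)^d)$ with $\int b=0$ and $\|\nabla^2b\|_{\mathrm{op}}\le\frac12$. Split $Q_0$ into $K$ cubes $Q_j=y_j+[0,\delta]^d$, and put $b_j(y)=\delta^2b((y-y_j)/\delta)$. For $\sigma\in[-1,1]^K$, the function $f_\sigma=q+\sum_j\sigma_jb_j$ is smooth and strongly convex. Its gradient maps each $Q_j$ onto itself and is the identity elsewhere. Let $z_\sigma$ be its Legendre transform, and let $\mu_\sigma$ be the probability measure proportional to
\begin{equation}\label{eq:hyp}
e^{-\kappa(z_\sigma-q)}\,(\nabla f_\sigma)_\#\big(e^{\kappa(f_\sigma-q)}\nu\big).
\end{equation}
After the addition of a constant, $z_\sigma$ satisfies \eqref{eq:opt} for $\mu_\sigma$. So $z_{\mu_\sigma}^*-f_\sigma$ is constant on $Y$. The $b_j$ are orthogonal to each other and to constants in $L^2(Q_0)$. With $\hat\sigma_j=\int(\hat f-q)b_j/\int b_j^2$, Bessel's inequality gives
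\begin{equation}\label{eq:bessel}
\|\hat f-z_{\mu_\sigma}^*\|_{L^2(\nu)}^2\gtrsim\delta^{4+d}\sum_j(\hat\sigma_j-\sigma_j)^2 .
\end{equation}

First let $\sigma\in\{\pm1\}^K$. The measure \eqref{eq:hyp} has density $\asymp1$ on $Y$, and flipping $\sigma_j$ changes it only on $Q_j$. Neighboring hypotheses are thus at total variation distance $\lesssim1/K$. We can choose $K\asymp n$ so that the laws of the two samples are at distance at most $\frac12$. Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} and \eqref{eq:bessel} give the lower bound $K\delta^{4+d}\asymp n^{-4/d}$. For the map, the loss is additive over the cubes and $\|\nabla b_j\|_{L^1}\asymp\delta^{1+d}$, so the same argument gives $K\delta^{1+d}\asymp n^{-1/d}$.

Next let $K=1$ and $\sigma=\pm c/\sqrt n$. By Assumption~\ref{as:lc}, $\log\rho$ is Lipschitz on $Q_0$. Hence $\mu_\sigma$ has density $(1+O(|\sigma|))\rho$, and the Kullback--Leibler divergence between the laws of the two samples is $O(c^2)$. For small $c$, the two-point bound and \eqref{eq:bessel} give the lower bound $1/n$.
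\end{proof}

Propositions \ref{prop:main} and \ref{prop:lower} determine the minimax risk up to a constant in every dimension $d\ne4$, and show that the plain empirical potential attains it. For $d>8$, the bounds of \citet{vacher2022} reach $n^{-4/d}$ only for twice differentiable densities, and in no dimension do they reach $1/n$ at finite smoothness. On the other hand, their loss includes the gradient and both of their marginals are sampled. Compared with \citet{gonzalez2026}, we remove all regularity assumptions on the sampled measure and on the potential, we replace $L^1$ by $L^2$, and we remove the logarithm for $d\ge5$. The price is Assumption~\ref{as:lc} and the convexity of $Y$, which their upper bound does not require. We do not know whether smoothness of $\rho$ can replace Assumption~\ref{as:lc}, whether the rate survives when $\nu$ is replaced by its empirical measure, or what the right power of the logarithm is for $d=4$.

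\end{document}
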